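# THE COST IN MIND CHANGES OF FORGETTING HYPOTHESES IN ITERATIVE INDUCTIVE INFERENCE

Claude

*Autonomous unpublished manuscript*

### Abstract

An iteratively working strategy infers a recursive function while seeing only its last $m$ hypotheses and the last $n$ examples. Miyahara proved that one hypothesis is as good as $m$. We determine what such a reduction costs in mind changes when the examples come in arbitrary order without repetition. Let $K=\max(k,n)<m$ and $m=qK+s$ with $0\le s<K$. In the worst case, passing from $m$ hypotheses to $k$ with the same $n$ multiplies a bound on the number of mind changes by

$$q+\frac{s}{\max(n,\min(K,q+s))},$$

up to an additive term independent of that bound. The factor is the same for every allowance of anomalies. For $n=1$ and every $k\ge2$, giving up one of $k+1$ hypotheses costs the factor $3/2$.

### 1. Introduction

In identification in the limit, due to Gold [6], a strategy reads the graph of a recursive function and must settle on a program for it. Each revision of its hypothesis is called a *mind change*. An argument at which the final program is wrong is called an *anomaly*. Case and Smith [4] studied the trade-offs between these two quantities for strategies with unrestricted access to the past.

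The iteratively working strategies of Wiehagen [16] and of Jantke and Beick [7] see only their last hypothesis and the present example. Miyahara [12] allowed them the last $m$ hypotheses and the last $n$ examples. Using an idea which he credits to Jantke, he showed that the inferring power does not depend on $m$, because the last $m$ hypotheses can be coded into the present one. In his simulation one mind change may become $m$ mind changes. We ask how far this loss can be reduced.

There is no loss if the examples come in their natural order. For arbitrary order we determine the optimal factor $\rho$ for every reduction from $m$ hypotheses to $k$, with $n$ unchanged. There is again no loss if $m\le K=\max(k,n)$. Otherwise $\rho$ is the number displayed in the abstract. To simulate $c$ mind changes, $\lceil\rho c\rceil$ always suffice, and at least $\rho(c-4)-1$ are needed for some sets of functions.

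For Miyahara's reduction to one hypothesis, with $m>n$, the factor is $m/n$. In general it need be neither $m/K$ nor $\lceil m/K\rceil$. For example, for $n=1$, $k=10$ and $m=11,12,20,21$ it equals $3/2$, $5/3$, $2$, $7/3$. It also follows that, under one fixed and sufficiently large bound on mind changes, the collapse in [12] turns into an infinite strict hierarchy.

Section 3 gives the simulation. Section 4 proves the lower bound for an effectively enumerable set of eventually constant functions. That bound holds even against noncomputable strategies, provided the number of anomalies is bounded. Section 5 uses another set to treat computable strategies with any finite number of anomalies.

Other memory restrictions are studied in [2, 5, 11]. We regard old hypotheses as a timer. The closest models to this are the iterative learners with a counter of Case and Moelius [3] and Kötzing [9]. Their counters are unbounded and increase the inferring power, whereas our timer is bounded and is reset at every mind change. Kötzing and Seidel [10] use a translation between hypotheses and states similar to our Lemma 2.1. Kleinberg, Mehrotra, Saberi and Velegkas [8] defeat a sliding window by putting uninformative examples between informative ones. In our problem such separating examples are scarce, and their number determines $\rho$. We also use the locking argument of Blum and Blum [1]. We know of no earlier lower bound for the cost considered here, and of no upper bound better than the factor $m$ implicit in [12]. We have not been able to consult the workshop note [13].

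### 2. Preliminaries

Let $\mathbb N=\{0,1,2,\dots\}$, and let $(\varphi_i)$ be an acceptable numbering of the partial recursive functions. The brackets $\langle\cdots\rangle$ denote an effective coding of finite sequences, and finite objects are identified with their codes. For $a\in\mathbb N$, we write $\varphi_p=^a f$ if $\varphi_p$ is undefined or differs from $f$ at no more than $a$ arguments. For $a=*$, finitely many such arguments are allowed. $NUM!$ is the class of all sets $\{\varphi_{g(i)}\mid i\in\mathbb N\}$ of total functions with $g$ recursive.

An *example* is a pair $(x,y)$, with *argument* $x$ and *value* $y$. In a sequence of examples the arguments are always pairwise distinct. A *presentation* of $f$ is a sequence listing the whole graph of $f$. For a sequence $z_1,z_2,\dots$, the *window* at step $t$ consists of the last $n$ entries of $z_1,\dots,z_t$. When a list is too short, its "last $n$ entries" are the whole list.

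DEFINITION 2.1. Let $m,n\ge1$. An *$(m,n)$-strategy* is a partial recursive function $S$ which produces hypotheses as follows. We put $h_0=0$, and $h_t$ is the value of $S$ on the last $m$ entries of $h_0,\dots,h_{t-1}$ and the window at step $t$. A *mind change* is a step $t\ge1$ with $h_t\ne h_{t-1}$.

DEFINITION 2.2. Let $a\in\mathbb N\cup\{*\}$ and $c\in\mathbb N$. A set $U$ of recursive functions belongs to $ITE^{arb,a}_{m,n}[c]$ iff there is an $(m,n)$-strategy such that, on every presentation of every $f\in U$,

1. all $h_t$ are defined and there are at most $c$ mind changes, and
2. the final hypothesis $p$ satisfies $\varphi_p=^a f$.

We omit $arb$ if this is required only for the natural order of the arguments.

With $a=0$, and with mere convergence in place of the bound $c$, these are the identification types of [12, Section 3]. The following equivalent model is easier to work with.

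DEFINITION 2.3. Let $K\ge n$. A *$(K,n)$-machine* has natural numbers as states, a partial recursive transition function, and a recursive function assigning an output program to each state. The initial state has output $0$. At step $t$ the transition function receives the state, the window, and the *timer* $\min(t-t',K)$. Here $t'$ is the last step at which the machine updated, or $0$ if there is none. The machine then either *waits*, keeping its state, or *updates* to a state of its choice.

Identification by machines is defined as above, with updates in place of mind changes. The *configuration* after a finite sequence consists of the state, the timer for the next step, and the last $n-1$ examples. It determines the behaviour on every continuation. A *not necessarily computable* strategy or machine is obtained by dropping all recursiveness requirements.

We use three standard results.

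- *Padding* [15]. There is an injective recursive function $\mathrm{pad}$ with positive values such that $\varphi_{\mathrm{pad}(i,w)}=\varphi_i$ for all $i,w$.
- *Double recursion theorem* [15]. For partial recursive $\psi_0,\psi_1$ there are $p_0,p_1$ such that $\varphi_{p_b}(x)=\psi_b(p_0,p_1,x)$ for $b=0,1$ and all $x$.
- *Ramsey's theorem* [14]. If the $v$-element subsets of an infinite set are coloured with two colours, then some infinite subset has all its $v$-element subsets of one colour.

LEMMA 2.1. *Let $K=\max(k,n)$. A set is identified with $a$ anomalies and at most $c$ mind changes by a $(k,n)$-strategy iff it is identified with $a$ anomalies and at most $c$ updates by a $(K,n)$-machine. The same holds for not necessarily computable strategies and machines.*

PROOF. Given a strategy, let the machine update at each mind change and store the last $k$ hypotheses, including the new one. Initially it stores $(0)$. When the timer is $e$, it extends the stored list by $e-1$ copies of the last entry and takes the last $k$ entries. Since $K\ge k$, this is the list which the strategy sees.

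Conversely, let a machine be given. Suppose its $j$-th update occurs on the example $z$ and leads to a state $u$ with output $p$. Then the strategy outputs $\mathrm{pad}(p,\langle j,u,z\rangle)$. At all other steps it repeats its hypothesis. Its mind changes are exactly the updates. It recovers the state by decoding, the hypothesis $0$ standing for the initial state.

It remains to recover the timer. If $k\ge n$, the timer is the length of the final constant run in the list of the last $k$ hypotheses. If $k<n$, it is the number of examples following the recorded example $z$ in the window. The whole window is counted if $z$ is not in it or no update has occurred. $\square$

COROLLARY 2.2. *For all $a$ and $c$ the following hold.*

1. *If $m\le\max(k,n)$, then $ITE^{arb,a}_{m,n}[c]\subseteq ITE^{arb,a}_{k,n}[c]$.*
2. *$ITE^{a}_{m,n}[c]=ITE^{a}_{1,n}[c]$.*

PROOF. (1) A longer timer determines a shorter one.

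(2) Translate an $(m,n)$-strategy into a machine and back as above. In the natural order, the present argument and the recorded argument determine $t$ and $t'$. Hence one hypothesis suffices to recover a timer of any length. $\square$

From now on we fix $k,m,n\ge1$ and assume

$$K=\max(k,n)<m,\qquad m=qK+s,\qquad 0\le s<K.$$

We put

$$\mu=\max(n,\min(K,q+s)),\qquad \rho=q+\frac{s}{\mu}.$$

Note that $q\ge1$, $n\le\mu\le K$ and $s<\mu$.

### 3. A Simulation with Fewer Hypotheses

A strategy for arbitrary order must also succeed on a rearrangement of its input. The simulating machine can therefore hold back some examples and use them later to advance the simulated timer.

THEOREM 3.1. *For all $a\in\mathbb N\cup\{*\}$ and $c\in\mathbb N$,*

$$ITE^{arb,a}_{m,n}[c]\subseteq ITE^{arb,a}_{k,n}\bigl[\lceil\rho c\rceil\bigr].$$

PROOF. Let an $(m,n)$-machine $M$ identify $U$ with at most $c$ updates. We construct a $(K,n)$-machine $T$.

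*The state of $T$.* At every update of $T$, the examples read so far are divided into a sequence $\gamma$, which has been fed to $M$, and a finite *pool* $B$. Both are initially empty, and $\gamma$ is only ever extended. The state of $T$ contains:

- the pool $B$ and the last $n-1$ entries of $\gamma$;
- the state of $M$ after $\gamma$ and the number of updates of $M$ on $\gamma$;
- the number $\ell$ of entries of $\gamma$ after the last update of $M$ (all of them if there is none);
- the position in the schedule described below.

The output of $T$ is that of the recorded state of $M$. Once $M$ has made $c$ updates, $T$ waits forever.

A *round* runs from the start, or from just after an update of $T$, up to and including the next update of $T$. Denote the examples of the current round by $z_1,z_2,\dots$.

*The schedule.* A *phase* begins at the start and after each update of $M$ on $\gamma$, as long as $M$ has made fewer than $c$ updates. So $\ell=0$ when a phase begins. There are two types of phases.

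*Type I: $|B|\ge s$.* First $s$ pool examples are moved to $\gamma$, one at a time. This is done within the update of $T$ which ended the preceding phase. (The first phase is of this type only if $s=0$.) Then come $q-1$ rounds of length $K$, all of whose examples are appended to $\gamma$.

*Type II: $|B|<s$.* There are $q-1$ rounds of length $K$, followed by one round of length $\mu$. Of their examples, $\mu-s$ are put into the pool and the others are appended to $\gamma$. If $\mu=n$, the pooled examples are the last $n-s$ of the last round. Otherwise $\mu-s\le q$, and we pool the last example of each of the last $\mu-s$ rounds.

In these rounds the timer of $T$ gives the exact step number, so $T$ can compute the response of $M$ to each example as it is appended. If $M$ updates, the phase ends at once. If this happens inside a round, $T$ updates at that step and pools nothing from that round. At the end of a round $T$ knows the last $n-1$ entries of the new $\gamma$, since either the whole round is in its window or at most one example of the round is pooled.

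If $M$ has not updated, both types of phase arrive at $\ell=(q-1)K+s=m-K$. Then a *final round* of unbounded length follows. At its step $e$, the machine $T$ examines the sequence $\gamma z_1\cdots z_e$ and all sequences

$$\gamma\,z_1\cdots z_j\,w\,z_{j+1}\cdots z_{e-1}\qquad(w\in B,\ \max(0,e-n)\le j\le e-1).\tag{3.1}$$

If $M$ updates at the end of one of them, $T$ takes the first such sequence as the new $\gamma$, updates, and ends the phase. If that sequence has the form (3.1), it replaces $w$ by $z_e$ in the pool. If $M$ updates on none of them, $T$ waits.

This examination is possible. Every proper prefix of an examined sequence which is longer than $\gamma$ was examined at an earlier step. So $M$ is still in its recorded state when it reads the last entry. Its window is available to $T$, and its timer is

$$\min(\ell+e,m)=m-K+\min(e,K).$$

*Correctness.* Let $T$ read a presentation of $f\in U$. Every sequence on which it runs $M$ is an initial segment of a presentation of $f$. Hence all these computations halt. If $M$ reaches $c$ updates on $\gamma$, its state is final on every presentation extending $\gamma$, so its output is correct.

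Otherwise some final round never ends. Let $w_1,w_2,\dots$ list its pool, and insert $w_i$ immediately after $z_{iK}$ in $\gamma z_1z_2\cdots$. The result is a presentation of $f$. We claim that on it $M$ never updates after $\gamma$.

Up to $z_K$ this was checked directly. At a first later update, $M$ would be in its recorded state with timer $m$. Its window would contain at most one $w_i$, because $K\ge n$. It would therefore be the last window of a sequence examined at some step $e>K$, with the same state and the same timer. But there $M$ waited. This proves the claim, so the output is again correct.

*The number of updates.* For a given phase, let $g$ be the number of rounds completed in it, and let $\Delta$ be the change of $|B|$. In Type I we have $g\le q$ and $\Delta\ge-s$. In Type II, either $g\le q$ and $\Delta\ge0$, or $g=q+1$ and $\Delta=\mu-s$. In every case

$$g\le\rho+\Delta/\mu .$$

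There are at most $c$ phases. The pool grows only in Type II, so always $|B|\le\mu-1$. Summing over the phases, $T$ makes fewer than $\rho c+1$ updates. Lemma 2.1 completes the proof. $\square$

In this proof a pooled example is worth $1/\mu$ of a mind change. The next section shows that no strategy can obtain a better rate.

### 4. A Lower Bound for an Effectively Enumerable Set

Fix $L\ge1$. We first define a machine which records a few windows of its input. We then build a set of functions for which this record is enough.

An example is *ordinary* if its value is $\langle0,i,P,r\rangle$, where $0\le i\le L$, $P$ is a finite subset of $\mathbb N$, and $r\in\mathbb N$. We call $i$ its *level*, $(i,P)$ its *label*, and $r$ its *tag*.

DEFINITION 4.1. A window of ordinary examples is *critical* if it consists of $n$ examples with a common label of level less than $L$, and its largest tag is at least its least argument. The *height* of a critical window of level $i$ is $i+1$. The height of any other window is the largest level occurring in it.

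A set of ordinary examples is *revealing* if it contains

- (a) two examples with labels $(i,P)$ and $(i',P')$ such that $P\subsetneq P'$ and the argument of the first is not in $P'$, or
- (b) $n+1$ examples with a common label of level less than $L$.

DEFINITION 4.2. The *recorder* is the following $(m,n)$-machine on ordinary examples, with constant output $0$. Its state is a *log*, that is, a list of pairs consisting of a timer value and a window. The log is initially empty. Its height is the largest height of its windows, or $0$ if it is empty. The recorder appends the present timer and window to the log if

- (R1) the window is higher than the log, or
- (R2) the set of examples in the log is not revealing, but becomes revealing when those of the window are added.

Otherwise it waits.

Heights are at most $L$, and supersets of revealing sets are revealing. So the recorder makes at most $L+1$ updates on any input.

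DEFINITION 4.3. Let $F_0,F_1$ be graphs of finite functions with the same domain, consisting of ordinary examples. A sequence of examples from $F_b$ is *$b$-full* if it contains every member of $F_b\setminus F_{1-b}$. The pair $(F_0,F_1)$ is *separated* if $F_0=F_1$, or if no $0$-full sequence produces the same log as a $1$-full sequence.

The set $U_L$ consists of all functions which, for some separated pair $(F_0,F_1)$ and some $b\in\{0,1\}$, extend $F_b$ and have the value $\langle1,F_0,F_1\rangle$ at all other arguments.

LEMMA 4.1. $U_L\in NUM!\cap ITE^{arb,0}_{m,n}[L+3]$.

PROOF. Separation is decidable, since only finitely many sequences have to be inspected. Hence $U_L\in NUM!$.

To identify $U_L$, run the recorder until the first example which is not ordinary. This example supplies $F_0$ and $F_1$, and so it supplies programs for the two candidate functions. Guess $b=0$ if the present log is produced by some $0$-full sequence, and guess $b=1$ otherwise. If a member of $F_{1-b}\setminus F_b$ arrives later, switch to the other candidate and never update again. This takes at most $L+3$ updates.

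If $F_0=F_1$, the candidates coincide. Otherwise let $b^*$ be the true index. A correct guess is never abandoned. If the guess is wrong, then by separation the sequence read by the recorder was not $b^*$-full. So a member of $F_{b^*}\setminus F_{1-b^*}$ is still to come, and the guess is corrected. Now apply Lemma 2.1. $\square$

LEMMA 4.2. *Let $d<\rho L-1$. Let $T$ be a not necessarily computable $(K,n)$-machine which is defined, and makes at most $d$ updates, on every finite sequence of ordinary examples. Then for every $A\in\mathbb N$ there is a separated pair $(F_0,F_1)$ such that*

1. *$F_0$ and $F_1$ differ at more than $A$ arguments, and*
2. *some orderings $\sigma_0$ of $F_0$ and $\sigma_1$ of $F_1$ leave $T$ in the same configuration.*

PROOF. We may make $T$ total by letting it wait wherever it was undefined.

*Step 1. Chains.* Let $H=\{\eta_0<\eta_1<\cdots\}\subseteq\mathbb N$, and fix a label of level less than $L$. Choose positive odd numbers $o_1>\dots>o_{g+n-1}$ and bits $\varepsilon_1,\dots,\varepsilon_g$. They determine a *chain over $H$* of length $g$. Its $j$-th example has the fixed label, the argument $\eta_{o_j}$, and the tag $\eta_{\,o_{j+n-1}-1+\varepsilon_j}$. This example is *marked* if $\varepsilon_j=1$. Arguments and tags both decrease strictly along a chain, and the following properties are immediate.

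- (C1) A window of $n$ consecutive examples of a chain is critical iff its first example is marked. Any $n$ marked examples of a chain, in any order, form a critical window.
- (C2) Let $v\le n$ consecutive examples have arguments $x_1,\dots,x_v$ and tags $r_1,\dots,r_v$. If they do not form a critical window, then
$$x_1>\dots>x_v>r_1>\dots>r_v.\tag{4.1}$$
If they do, then
$$x_1>\dots>x_n=r_1>\dots>r_n.\tag{4.2}$$
- (C3) A chain can be extended at its front by any number of examples, marked as we please, with arguments above any given bound.

*Step 2. Construction of the pair.* We proceed in stages. A stage starts with a level $i<L$, a finite set $P$, and a configuration $C$ of $T$ whose next timer is $1$. Initially $i=0$, $P=\emptyset$, and $C$ is the initial configuration.

For $1\le j\le K$ put $v=\min(j,n)$. Through (4.1), each $2v$-element subset of $\mathbb N\setminus P$ determines $v$ examples with label $(i,P)$. Colour the subset by the response, "wait" or "update", which $T$ gives in the state of $C$ with timer $j$ on the window formed by these examples. If $v<n$, they are preceded in the window by the last $n-v$ examples of $C$.

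Likewise, through (4.2), each $(2n-1)$-element subset determines a critical window. Colour it by the response in the state of $C$ with timer $K$. By Ramsey's theorem, applied $K+1$ times, all these colourings are constant on some infinite $H\subseteq\mathbb N\setminus P$.

The stage yields two chains over $H$ with label $(i,P)$, called its *$0$-block* and its *$1$-block*. Both end in the same fixed chain, the *core*. The examples before the core are called *free*. For now we specify only their number and their marks. Their arguments will be chosen later by (C3).

*Case A: one of the first $K$ colourings has the value "update".* Let $g$ be the least index of such a colouring. Both blocks are unmarked chains of length $g$, and the core has length $\min(g,n)$. On either block, $T$ updates at the last example only. The level stays the same.

*Case B: only the last colouring has the value "update".* The core has length $n$, and only its first example is marked. The $0$-block has $K-n$ free examples and the $1$-block has $m+A$, all unmarked. On either block, $T$ updates at the last example only, and it does so with timer $K$. The level increases by one.

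*Case C: all colourings have the value "wait".* The core consists of $n$ marked examples. Both blocks begin with $K-n$ unmarked free examples. In the $1$-block these are followed by $Q$ marked free examples. We choose

$$Q>\max\bigl(A,(n-1)(E+1)\bigr),$$

where $E$ is the number of all other examples in the $1$-blocks of this and the earlier stages. No window of type (4.2) is completed in either block before its step $K$. Hence $T$ does not update, and after either block its next timer is $K$.

In each case both blocks lead from $C$ to one and the same configuration, which does not depend on the free arguments. We pass to this configuration and add the arguments of the core to $P$. Thus $P$ grows strictly at every stage.

We stop after Case C, or when the level reaches $L$. With pairwise distinct free arguments avoiding the cores, the $0$-blocks together form a sequence of ordinary examples. Hence Cases A and B occur at most $d$ times in all, and the construction stops. Let $P^*$ be the final set $P$. The *blank* at $x$ is the example $(x,\langle0,L,P^*,0\rangle)$.

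Starting from the final configuration, $T$ makes at most $d$ updates on any finite sequence of blanks with arguments outside $P^*$. Indeed, the free arguments can be chosen to avoid that sequence. Fix such a sequence $\tau$ on which the number of updates is as large as possible.

Now choose the free arguments of all $0$-blocks and $1$-blocks pairwise distinct, outside $P^*$, and different from the arguments in $\tau$. Let $X_b$ be the set of free arguments of the $b$-blocks. Let $\tau'$ consist of $K$ blanks at arguments not used so far. For $b=0,1$, let $\sigma_b$ be the concatenation of

$$\text{the }b\text{-blocks in order},\qquad \tau,\qquad \text{the blanks at }X_{1-b},\qquad \tau',$$

and let $F_b$ be the set of its entries.

By the choice of $\tau$, there is no update after $\tau$. So the common ending $\tau'$ leaves $T$ in the same configuration for $b=0$ and $b=1$. The functions $F_0,F_1$ have the same domain and differ exactly on $X_0\cup X_1$. Since Case B or Case C has occurred, $|X_1|>A$. It remains to prove separation.

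*Step 3. Consequences of equal logs.* Suppose that a $0$-full sequence $\alpha_0$ and a $1$-full sequence $\alpha_1$ produce the same log $\Lambda$. Every example in $\Lambda$ lies in $F_0\cap F_1$, so none is free. On the other hand, $\alpha_b$ contains every free example of $F_b$.

A subset of $F_b$ without free examples is not revealing. Condition (a) fails because blanks carry the largest set $P^*$, and the argument of a core example belongs to every later set $P$. Condition (b) fails because different stages have different labels and a core has at most $n$ examples. Thus the examples in $\Lambda$ do not form a revealing set, and (R2) never applies. This gives:

(P1) *At no step of either run do the examples of the log and the window together form a revealing set.*

Note that a free example, together with a blank or an example of a later stage, is revealing by (a). We deduce:

(P2) *If the window at some step contains a free example of level $i$, then both the window and the log have height exactly $i$.*

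Let $z$ be this free example. The window has height at least $i$. It is not appended, so by (R1) the log is at least as high as the window. Suppose that the log has height greater than $i$.

If the log contains an example of level greater than $i$, then this example and $z$ contradict (P1). Otherwise the log contains a critical window of level $i$. That window has no free examples, so it consists of the core of one stage. Cores from Case A are not critical in any order. Hence the stage falls under Case B or Case C, and it is the last stage of level $i$. If $z$ belongs to an earlier stage, (a) holds. If $z$ belongs to the same stage, (b) holds. Both contradict (P1), and (P2) follows.

Once a blank has been read, the log has height $L$. So by (P2) all free examples precede all blanks in either run.

Suppose that Case C occurred, at level $i$. In $\alpha_1$ its $Q$ marked free examples are then divided by other examples into at most $E+1$ consecutive groups. One group has at least $n$ members. By (C1) it contains a window of height $i+1$, contrary to (P2). Hence Case C did not occur. There are therefore at most $d$ stages, and every level $i<L$ has a stage under Case B.

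*Step 4. Counting.* For $i<L$, let $I_i^b$ be the segment of $\alpha_b$ read at those steps which begin with a log of height $i$. By (P2), its free examples are exactly the free examples of $F_b$ of level $i$. In particular $|I_i^1|\ge m$.

The sequence $\alpha_0$ contains the blanks at $X_1$, so $\Lambda$ has height $L$. All entries of $\Lambda$ come from (R1), and every height below $L$ is attained during the run on $\alpha_1$. Thus $\Lambda$ has exactly $L$ entries, of heights $1,\dots,L$. The entry of height $i+1$ is appended at the end of $I_i^b$, with timer $\min(|I_i^b|,m)$. The run on $\alpha_1$ shows that this timer is $m$. Consequently $|I_i^0|\ge m$ as well.

Let $j_i$ be the number of stages of level $i$ whose $0$-block has a free example. Let $\nu_i$ be the number of examples in $I_i^0$ which are not free. A $0$-block has at most $K-n$ free examples, so

$$\nu_i\ge m-j_i(K-n).\tag{4.3}$$

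The last $n$ examples of $I_i^0$ are in the log, so they are not free. By (P1), free examples of different stages never share a window. Hence, whenever two successive free examples of $I_i^0$ belong to different stages, at least $n-1$ other examples lie between them. This happens at least $j_i-1$ times. Therefore

$$\nu_i\ge n+(n-1)(j_i-1)=(n-1)j_i+1.\tag{4.4}$$

We claim that

$$\nu_i+(\mu-n)j_i\ge q\mu+s.\tag{4.5}$$

If $j_i\le q$ or $\mu=K$, then by (4.3) the left side is at least

$$m-j_i(K-\mu)\ge m-q(K-\mu)=q\mu+s.$$

Otherwise $j_i\ge q+1$ and $\mu<K$. The latter implies $\mu\ge q+s$. By (4.4) the left side is then at least

$$(\mu-1)(q+1)+1=q\mu+\mu-q\ge q\mu+s.$$

This proves (4.5).

The cores have at most $nd$ examples in all. The segments $I_i^0$ together contain at most one blank, because a blank raises the height to $L$. Hence $\sum_i\nu_i\le nd+1$. Also $\sum_i j_i\le d$. Summing (4.5) over $i<L$ gives

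$$\mu d+1\ge L(q\mu+s)=\mu\rho L.$$

This contradicts $d<\rho L-1$. So the pair $(F_0,F_1)$ is separated. $\square$

Inequalities (4.3) and (4.4) express the two uses of the examples which $T$ can remember. They may fill up the longer timer, and they are needed to keep forgotten examples of different stages out of a common window. The simulation of Section 3 spends them in the same two ways.

THEOREM 4.3. *Let $L\ge1$. The set $U_L$ belongs to $NUM!\cap ITE^{arb,0}_{m,n}[L+3]$. If $a\in\mathbb N$ and $d<\rho L-1$, then no $(k,n)$-strategy, computable or not, identifies $U_L$ in arbitrary order with at most $a$ anomalies and at most $d$ mind changes.*

PROOF. The first assertion is Lemma 4.1. Suppose that a strategy as in the second assertion exists, and let $T$ be the machine given by Lemma 2.1. All pairs $(F,F)$ are separated, so every finite sequence of ordinary examples begins a presentation of a member of $U_L$. Hence Lemma 4.2 applies to $T$. Take $A=2a$.

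Let $f_0,f_1\in U_L$ be the two functions belonging to the resulting pair. They agree outside the domain of $F_0$. Continue $\sigma_0$ and $\sigma_1$ by the remaining examples in increasing order. Then $T$ reaches the same final program on both presentations. That program cannot have at most $a$ anomalies for both functions, since they differ at more than $2a$ arguments. $\square$

### 5. Inference with Finitely Many Anomalies and the Optimal Factor

The two functions in the last proof are finite variants of each other. To treat $a=*$, we replace their constant tails by self-describing ones, in the manner of [4].

DEFINITION 5.1. The set $V_L$ consists of all recursive functions $f$ of the following two kinds.

1. There are a separated pair $(F_0,F_1)$, numbers $p_0,p_1$, and $b\in\{0,1\}$ such that $f=\varphi_{p_b}$ and $f$ extends $F_b$. At every other argument $x$, the value of $f$ is $\langle2,F_0,F_1,p_0,p_1,y_x\rangle$ with $y_x\in\{0,1\}$.
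2. There is a finite function $G$, with no value of the form $\langle3,w\rangle$, such that $f$ extends $G$ and has the value $\langle3,G\rangle$ at all other arguments.

THEOREM 5.1. *Let $L\ge1$ and $d<\rho L-1$. Then*

$$V_L\in ITE^{arb,0}_{m,n}[L+4]\setminus ITE^{arb,*}_{k,n}[d].$$

PROOF. For functions of the first kind, use the machine of Lemma 4.1 with $p_0,p_1$ as its two candidate programs. If it meets a value which is neither ordinary nor of the form in (1), let it suspend this work for good. It makes at most $L+3$ updates on any input. In addition, at the first value of the form $\langle3,G\rangle$, let it make one last update, to a program for the corresponding function of the second kind. This machine identifies $V_L$ with at most $L+4$ updates.

Suppose that a computable $(K,n)$-machine $T$ identifies $V_L$ with finitely many anomalies and at most $d$ updates. Because of the functions of the second kind, $T$ is defined and makes at most $d$ updates on every finite sequence without a value $\langle3,w\rangle$. Take $F_0,F_1,\sigma_0,\sigma_1$ from Lemma 4.2.

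Given any $p_0,p_1$, we extend $\sigma_0,\sigma_1$ to presentations of functions $f_0,f_1$, using the values $\langle2,F_0,F_1,p_0,p_1,y\rangle$. Divide the remaining arguments, in increasing order, into groups of $n$. Suppose that the earlier groups have been filled in, and that the two sequences leave $T$ in the same configuration. Consider the two fillings of the next group with $y$-bits $00\cdots0$ and $10\cdots0$.

If $T$ updates while reading one of them, use the first such filling for both functions. Otherwise use the first filling for $f_0$ and the second for $f_1$. In either case the configurations agree again at the end of the group.

The first alternative occurs at most $d$ times, so $f_0$ and $f_1$ differ at infinitely many arguments. Both are total and computable uniformly in $p_0,p_1$. By the double recursion theorem we can choose $p_0,p_1$ with $\varphi_{p_b}=f_b$ for $b=0,1$. Then $f_0,f_1\in V_L$, and $T$ reaches the same final program on both presentations. This program cannot be almost everywhere correct for both functions. $\square$

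COROLLARY 5.2. *Let $m>K=\max(k,n)$ and $m=qK+s$ with $0\le s<K$. For $a\in\mathbb N\cup\{*\}$ and $c\in\mathbb N$, let $D^a(c)$ be the least $d$ such that $ITE^{arb,a}_{m,n}[c]\subseteq ITE^{arb,a}_{k,n}[d]$. Then*

$$\rho(c-4)-1\le D^a(c)\le\lceil\rho c\rceil,\qquad\text{where}\quad \rho=q+\frac{s}{\max(n,\min(K,q+s))}.$$

*In particular $\lim_{c\to\infty}D^a(c)/c=\rho$. For $k=1$ this limit is $m/n$.*

PROOF. The upper bound is Theorem 3.1. The lower bound is trivial for $c\le4$, and otherwise follows from Theorem 5.1 with $L=c-4$. If $k=1$, then $K=\mu=n$. $\square$

COROLLARY 5.3. *Let $n\ge1$, $a\in\mathbb N\cup\{*\}$ and $c\ge5\max(n,2)+5$. Then*

$$ITE^{arb,a}_{1,n}[c]=\dots=ITE^{arb,a}_{n,n}[c]\subsetneq ITE^{arb,a}_{n+1,n}[c]\subsetneq ITE^{arb,a}_{n+2,n}[c]\subsetneq\cdots .$$

PROOF. The equalities and inclusions follow from Corollary 2.2. For strictness, let $k\ge n$ and $m=k+1$. If $k=1$, then $\rho=2$. If $k\ge2$, then $q=s=1$ and $\rho=1+1/\max(n,2)$. In both cases the assumption on $c$ gives $\rho(c-4)-1>c$. Hence $D^a(c)>c$ by Corollary 5.2. $\square$
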